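# Balanced step sizes and weak convergence of proximal algorithms at the limit of over-relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch and Cabot proved weak convergence of the relaxed inertial proximal algorithm when the relaxation parameters stay away from 2. We ask which step sizes $\mu_k$ ensure convergence at the limit value 2, for maximally monotone operators on a Hilbert space that are at most single-valued, strictly monotone, and have a zero. For bounded steps with finitely many cluster points we give the exact answer. The iteration $x_{k+1}=2J_{\mu_kA}x_k-x_k$ converges weakly to the zero of every such operator if and only if $\sum\mu_k=+\infty$ and each odd power sum $\sum_{k\le n}\mu_k^{2j+1}$ is proportional to $\sum_{k\le n}\mu_k$ up to a bounded error. For vanishing steps this reads $\sum\mu_k=+\infty$ and $\sum\mu_k^3<+\infty$. Thus $k^{-1/2}$ and Thue–Morse steps always give convergence, whereas $k^{-1/3}$ and $1+1/k$ do not. Under the Attouch–Cabot conditions on inertia, and with an arbitrary starting index, the criterion extends to the inertial algorithm when its dissipation coefficients are summable.

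**Keywords** Maximally monotone operators · Inertial proximal method · Over-relaxation · Reflected resolvents · Weak convergence · Dispersion

**Mathematics Subject Classification** 47H05 · 47H09 · 65K05 · 90C25

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and $A:\mathcal H\to2^{\mathcal H}$ a maximally monotone operator with $\operatorname{zer}A\ne\emptyset$. We write $J_{\mu A}=(I+\mu A)^{-1}$ and $R_{\mu A}=2J_{\mu A}-I$. Attouch and Cabot [1] studied the Relaxed Inertial Proximal Algorithm

$$\text{(RIPA)}\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=(1-\rho_k)y_k+\rho_kJ_{\mu_kA}(y_k),$$

with $\alpha_k\in[0,1]$, $\rho_k\in\,]0,2]$ and $\mu_k>0$. Set $\theta_k=(2-\rho_k)(1-\alpha_k)/\rho_k$. Their two basic hypotheses are

$$t_k:=1+\sum_{l\ge k}\alpha_k\cdots\alpha_l<+\infty\quad\text{for all }k,\tag{$K_0$}$$

and, for some $\epsilon_0\in\,]0,1[$ and all large $k$,

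$$(1-\epsilon_0)\theta_{k-1}\ge\alpha_kt_{k+1}\big(1+\alpha_k+[\theta_k-\theta_{k-1}]_+\big).\tag{$K_1$}$$

Define the dissipation coefficients $\varepsilon_k=\rho_k(2-\rho_k)t_{k+1}$. Under $(K_0)$–$(K_1)$, it is proved in [1, Theorem 2.6] that $\lim\|x_k-z\|$ exists for each $z\in\operatorname{zer}A$, and that

$$\sum_k\theta_{k-1}\|x_k-x_{k-1}\|^2<+\infty,\qquad\sum_k\varepsilon_k\|y_k-J_{\mu_kA}y_k\|^2<+\infty.\tag{1}$$

These estimates allow $\rho_k=2$ together with arbitrary steps. However, every result of [1] asserting convergence to a zero requires $\limsup\rho_k<2$. We ask which steps give convergence when this margin is given up.

### 1.1 The reflected proximal algorithm

The model case is $\alpha_k\equiv0$, $\rho_k\equiv2$:

$$\text{(RA)}\qquad x_{k+1}=R_{\mu_kA}(x_k),\qquad k\ge1.$$

Skew linear operators show that some strictness is needed. We call $A$ *strict* if $\langle u-u',v-v'\rangle>0$ for all distinct points $(u,v),(u',v')$ of its graph. Equivalently, $A$ is strictly monotone and at most single-valued. In finite dimension, (RA) converges for strict operators whenever the steps are bounded and not summable (Remark 2.1).

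The classical conditions for weak convergence concern only the size of the parameters:

- $\sum\mu_k^2=+\infty$ when $\rho_k\equiv1$ (Brézis–Lions [4]);
- $\inf\mu_k>0$ when $\rho_k$ stays in a compact subset of $]0,2[$ (Eckstein–Bertsekas [9]);
- $\sum\rho_k(2-\rho_k)=+\infty$ for a constant step (Reich [17]).

None of them applies to (RA). With a constant step, (RA) iterates a single nonexpansive map, as does the Peaceman–Rachford method [15]. For strict operators, convergence is then classical if the orbit is precompact (Edelstein [10], see also Dafermos–Slemrod [8]) or if the map is linear (Foguel [11]). Without compactness, Bruck proved weak convergence of the flow of a demipositive operator [5], and gave conditions for the invariance of weak $\omega$-limit sets [6]; see the survey [16]. Our subject is variable steps, for which no single map is iterated.

### 1.2 Dispersive aspects of (RA)

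The following picture is only a guide to the proofs. On a plane where $A$ is multiplication by $\mathrm i\omega$, the first $n$ steps of (RA) rotate by the angle

$$2\sum_{k\le n}\arctan(\mu_k\omega)=2\omega\sum_{k\le n}\mu_k-\frac23\omega^3\sum_{k\le n}\mu_k^3+\cdots.$$

Compare two distant pieces of an orbit with the same value of $\sum\mu_k$. If their higher odd power sums also nearly agree, monotonicity prevents their correlation from fading. Otherwise the frequencies fall out of phase. A nonlinear operator can then bring the orbit back to the same weak position infinitely often at almost no cost.

### 1.3 Presentation of the results

We call a bounded sequence of positive numbers $(\mu_k)$ *balanced* if $\sum\mu_k=+\infty$ and there are constants $C$ and $\kappa_1,\kappa_2,\dots$ such that

$$\Big|\sum_{k\le n}\mu_k^{2j+1}-\kappa_j\sum_{k\le n}\mu_k\Big|\le C^j\qquad\text{for all }j,n\ge1.\tag{B}$$

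If $(\mu_k)$ has finitely many cluster points, it suffices that the left side be bounded in $n$ for each $j$ (Lemma 3.2).

**Theorem 1.1** *Let $(\mu_k)$ be a bounded sequence of positive numbers with finitely many cluster points. The following are equivalent.*

(i) *For every Hilbert space and every strict maximally monotone operator having a zero, every sequence generated by* (RA) *converges weakly to this zero.*

(ii) *The sequence $(\mu_k)$ is balanced.*

*The implication* (ii)$\Rightarrow$(i) *does not need the assumption on the cluster points.*

Proposition 4.1 makes the criterion explicit for all convergent sequences and all finitely valued sequences. Theorem 4.3 transfers it to (RIPA). For strict operators, this settles the convergence of (RIPA) from an arbitrary starting index under $(K_0)$–$(K_1)$, provided the steps are bounded, bounded away from zero, and have finitely many cluster points.

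The convergence proof uses two time indices, as in Kobayashi's method [14], and the interchange of limits underlying Grothendieck's criterion [13]. Building a counterexample by prescribing an orbit and then extending the operator goes back to Genel–Lindenstrauss [12]. That work, like the recent [3], concerns failure of strong convergence, whereas here weak convergence fails.

### 1.4 Organization of the paper

Section 2 proves convergence for balanced steps, and Section 3 proves the converse. Section 4 treats particular classes of parameters and returns to (RIPA). Two auxiliary lemmas are in the appendix. We use the theorems of Minty, Opial and Kirszbraun–Valentine in their standard forms [2].

## 2 Convergence results

### 2.1 An equivalent form of (RA)

To any sequence $(x_k)$ we associate

$$u_k=\frac{x_k+x_{k+1}}2,\qquad v_k=\frac{x_k-x_{k+1}}{2\mu_k},\qquad e_k=\langle u_k,v_k\rangle=\frac{\|x_k\|^2-\|x_{k+1}\|^2}{4\mu_k},$$

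$$B(k,l)=\langle u_k,v_l\rangle+\langle u_l,v_k\rangle,\qquad\Gamma(k,l)=\langle u_k-u_l,v_k-v_l\rangle=e_k+e_l-B(k,l).$$

Then (RA) holds if and only if $(u_k,v_k)\in\operatorname{gph}A$ for all $k$. In that case $\Gamma\ge0$, and

$$\langle u_k,a^*\rangle+\langle a,v_k\rangle\le\langle a,a^*\rangle+e_k\qquad\text{for all }(a,a^*)\in\operatorname{gph}A.\tag{2}$$

If moreover $0\in A0$, then $e_k\ge0$, $\|x_k\|$ is nonincreasing, and $\sum\mu_ke_k<+\infty$.

**Remark 2.1** Suppose that $\mathcal H$ is finite-dimensional, $A$ is strict with $0\in A0$, and the steps are bounded and not summable. Then $e_k\to0$ along a subsequence. Along it $(v_k)$ is bounded, since otherwise (2) would put a cluster point of $v_k/\|v_k\|$ in $A0$. By strictness, $(0,0)$ is the only cluster point of $(u_k,v_k)$ along this subsequence. Hence $x_k\to0$.

Replacing $(\mu_k,A)$ by $(c\mu_k,A/c)$ affects neither (RA) nor balance. In the rest of Sections 2 and 3 we assume $\mu_k\le1/4$ and $\sum\mu_k=+\infty$. Put

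$$s_k=2\sum_{l<k}\mu_l,\qquad w(s)=\frac1{1+s^2}.$$

Note that $\sup_s\sum_l\mu_lw(s-s_l)<+\infty$.

### 2.2 The functions $P_k$ and $f_k$

For $\omega\in\mathbb R$, define

$$\Theta_k(\omega)=2\sum_{l<k}\arctan(\mu_l\omega),\qquad P_k=e^{-\mathrm i\Theta_k},\qquad f_k=\frac{P_k}{1+\mathrm i\mu_k\omega}.$$

The $f_k$ are the classical Takenaka–Malmquist functions, up to normalization. They satisfy

$$P_k=(1+\mathrm i\mu_k\omega)f_k,\qquad P_{k+1}=(1-\mathrm i\mu_k\omega)f_k.\tag{3}$$

Let $\mathcal S$ be the real algebra of functions $g\in C^2([-1,1];\mathbb C)$ with $g(-\omega)=\overline{g(\omega)}$. Norms of functions are taken on $[-1,1]$. For $\lambda\ge1$, $g,h\in\mathcal S$ and $\Phi$ real and odd, define the real numbers

$$\langle g,h\rangle_\lambda=\lambda\int g\bar h\,(1-\lambda|\omega|)_+^2\,d\omega,\qquad I_\lambda(g,\Phi)=\langle g,e^{\mathrm i\Phi}\rangle_\lambda.$$

**Lemma 2.2** *There are absolute constants $c_1,c_2>0$ and, for each $M\ge3$, a number $\lambda(M)\ge2$ with the following property. Let $\lambda\ge\lambda(M)$, let $\Phi\in C^3([-1,1])$ be real and odd, put $\tau=\Phi'(0)$, and assume $\|\Phi'''\|_\infty\le M(|\tau|+\lambda)$. Then, for $g\in\mathcal S$:*

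(i) *if $g(0)=1$ and $\|g\|_{C^2}\le M$, then $c_1w(\tau/\lambda)\le I_\lambda(g,\Phi)\le c_2w(\tau/\lambda)$;*

(ii) *in general, $|I_\lambda(g,\Phi)|\le3c_2\|g\|_{C^2}\,w(\tau/\lambda)$.*

*Proof* (i) Put $y=\tau/\lambda$ and $a(\omega)=g(\omega/\lambda)(1-\omega)^2$. Then

$$I_\lambda(g,\Phi)=2\operatorname{Re}\int_0^1a(\omega)e^{-\mathrm i\Phi(\omega/\lambda)}d\omega.$$

All limits below are for $\lambda\to+\infty$ and are uniform in $g$ and $\Phi$. We have $a\to(1-\omega)^2$ in $C^2$, and $\Phi(\omega/\lambda)-y\omega=O((|y|+1)\lambda^{-2})$ in $C^3$. For $|y|\le1$ this gives $I_\lambda=4(y-\sin y)/y^3+o(1)$.

For $|y|\ge1$, write $\Phi(\omega/\lambda)=y\psi(\omega)$, so that $\psi'(0)=1$ and $\psi\to\mathrm{id}$ in $C^3$. Set $a_1=(a/\psi')'$ and $a_2=(a_1/\psi')'$. Since $a(1)=a_1(1)=0$, two integrations by parts give

$$\int_0^1ae^{-\mathrm iy\psi}=\frac1{\mathrm iy}-\frac1{y^2}\Big(a_1(0)+\int_0^1a_2e^{-\mathrm iy\psi}\Big).$$

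Here $a_1(0)\to-2$ and $a_2-2\psi'\to0$ uniformly. Hence $y^2I_\lambda=4(1-\sin y/y)+o(1)$. The claim follows because $(y-\sin y)/y^3$ is comparable to $w(y)$ on $\mathbb R$.

(ii) For $\|g\|_{C^2}\le1$, apply (i) to $1$ and to $g+1-g(0)$. □

### 2.3 Weak convergence of the iterates

The graph of $A$ is in general not weakly closed. The next result shows that, for balanced steps, it nevertheless contains the weak limits that we need.

**Proposition 2.3** *Let $(\mu_k)$ be balanced, let $0\in A0$, and let $(x_k)$ be generated by* (RA). *Consider windows $W_p=\{n_p,\dots,m_p-1\}$ with $n_p\to+\infty$ and $1\le s_{m_p}-s_{n_p}\le T$ for a fixed $T$. Set*

$$(U_p,V_p)=\frac1{s_{m_p}-s_{n_p}}\sum_{k\in W_p}2\mu_k(u_k,v_k).$$

*This sequence is bounded, and each of its weak cluster points $(U,V)$ satisfies $V\in AU$ and $\langle U,V\rangle=0$.*

*Proof* Boundedness follows from $V_p=(x_{n_p}-x_{m_p})/(s_{m_p}-s_{n_p})$. We may assume $(U_p,V_p)\rightharpoonup(U,V)$. We take the scaling of Section 2.1 small enough that (B) holds with $C=1/16$. (A further rescaling only replaces the lower bound 1 on the window lengths by another positive constant.)

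We have $0\le\kappa_j\le16^{-j}$. Expanding the arctangent, we see that every phase $\Phi=\Theta_k-\Theta_n+\Theta_{n'}-\Theta_l$ satisfies $\|\Phi'''\|_\infty\le M(|\Phi'(0)|+1)$, with $M$ independent of the indices. By Lemma 2.2 we can fix $\lambda$ such that, for all indices and all $g\in\mathcal S$,

$$|\langle gP_kP_{n'}\bar P_n,P_l\rangle_\lambda|\le C\|g\|_{C^2}\,w(s_k-s_n+s_{n'}-s_l),\tag{4}$$

$$\langle f_kP_{n'}\bar P_n,f_l\rangle_\lambda\ge c\,w(s_k-s_n+s_{n'}-s_l).\tag{5}$$

Here and below, $c,C>0$ denote constants that may change from line to line.

*Step 1: an almost monotone quantity.* For $g\in\mathcal S$, let

$$\mathcal Ug=\sum_l2\mu_l\langle g,f_l\rangle_\lambda u_l,\qquad\mathcal Vg=\sum_l2\mu_l\langle g,f_l\rangle_\lambda v_l.$$

By (4), the first series converges absolutely, and $\|\mathcal U(gP_n)\|\le C\|g\|_{C^2}$ for all $n$. With $\beta_l=\langle g,P_l\rangle_\lambda$, which tends to zero, (3) gives

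$$2\mu_l\langle\mathrm i\omega g,f_l\rangle_\lambda u_l-2\mu_l\langle g,f_l\rangle_\lambda v_l=\beta_{l+1}x_{l+1}-\beta_lx_l.$$

Hence the second series converges, and

$$\mathcal U(\mathrm i\omega g)=\mathcal Vg-\langle g,1\rangle_\lambda x_1.\tag{6}$$

For $h\in\mathcal S$, put $\Psi_k(h)=\langle x_k,\mathcal U(hP_k)\rangle$. Since $x_k=u_k+\mu_kv_k$ and $x_{k+1}=u_k-\mu_kv_k$, relations (3) and (6) yield

$$\Psi_{k+1}(h)-\Psi_k(h)=4\mu_k\sum_l\mu_l\langle hf_k,f_l\rangle_\lambda\big(\Gamma(k,l)-e_k-e_l\big)+2\mu_k\langle hf_k,1\rangle_\lambda\langle u_k,x_1\rangle.\tag{7}$$

Take $h=1$ and sum over $k$. The sequence $\Psi_k(1)$ is bounded, and the terms not containing $\Gamma$ are absolutely summable by (4). Using (5) and $|B|\le\Gamma+e_k+e_l$, we obtain

$$\sum_{k,l}\mu_k\mu_l\,w(s_k-s_l)\,|B(k,l)|<+\infty.\tag{8}$$

*Step 2: a limit scalar product.* For $g\in\mathcal S$, we have

$$|\langle\mathcal U(gP_n),\mathcal V(gP_n)\rangle|\le C\|g\|_{C^2}^2\sum_{k,l}\mu_k\mu_l\,w(s_k-s_n)\,w(s_l-s_n)\,|B(k,l)|.$$

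Since $w(s)w(s')\le2w(s-s')$, the right side tends to zero as $n\to+\infty$, by (8) and dominated convergence. Fix a free ultrafilter on the indices $q$, denote limits along it by $\lim_q$, and set

$$(g,h)_*=\lim_q\langle\mathcal U(gP_{n_q}),\mathcal U(hP_{n_q})\rangle.$$

This form is positive semidefinite and continuous for the $C^2$ norm. By (6) and the preceding estimate, $(g,\mathrm i\omega g)_*=0$ for all $g$.

Multiplication by $\mathrm i\omega$ is therefore skew-symmetric. The same holds for its odd powers and, by approximation in $C^2$, for multiplication by $\mathrm i\Theta_k$. Differentiating $t\mapsto\|e^{-\mathrm it\Theta_k}g\|_*^2$, we find

$$\|P_kg\|_*=\|\bar P_kg\|_*=\|g\|_*.$$

Let $\mathcal K$ be the Hilbert space obtained from $(\mathcal S,(\cdot,\cdot)_*)$. The sequence $(\bar P_{n_p})$ is bounded in $\mathcal K$. Moreover $|\lim_q\Psi_k(gP_{n_q})|\le\|x_k\|\,\|g\|_*$. So there is a bounded sequence $(X_k)$ in $\mathcal K$ such that

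$$\lim_q\Psi_k(gP_{n_q})=(X_k,g)_*\qquad\text{for all }g\in\mathcal S.$$

*Step 3: interchange of limits.* Let $k_0\le n_p$ and $k_1\ge m_p$. Sum (7) over $k_0\le k<k_1$, with $h=P_{n_q}\bar P_{n_p}$. By (5), all coefficients of $\Gamma$ are positive, and they are bounded below on $W_p\times W_q$. Keep only this block and use $\Gamma\ge-B$. By (4), the terms containing $e_l$ or $x_1$ vanish as $q\to+\infty$. We obtain

$$(X_{k_1}-X_{k_0},\bar P_{n_p})_*\ge-c\big(\langle U_p,V\rangle+\langle U,V_p\rangle\big)-C\sum_{k\ge k_0}\mu_ke_k.$$

Choose weakly convergent subsequences of $(X_k)$ and $(\bar P_{n_p})$ in $\mathcal K$. Along them, let first $k_1$, then $p$, then $k_0$ tend to infinity. The left side tends to zero, so $\langle U,V\rangle\ge0$.

Averaging (2) over $W_p$ and passing to the limit now gives

$$\langle U-a,V-a^*\rangle\ge\langle U,V\rangle\ge0\qquad\text{for all }(a,a^*)\in\operatorname{gph}A.$$

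By maximality, $V\in AU$. The choice $(a,a^*)=(U,V)$ shows that $\langle U,V\rangle=0$. □

**Theorem 2.4** *Let $(\mu_k)$ be balanced. Let $A$ be maximally monotone, and assume that for some $z\in\operatorname{zer}A$,*

$$v\in Au\ \text{ and }\ \langle u-z,v\rangle=0\quad\Longrightarrow\quad v=0.\tag{P}$$

*This holds in particular if $A$ is strict and has a zero. Then every sequence generated by* (RA) *converges weakly to a zero of $A$.*

*Proof* Translate so that $z=0$. By Proposition 2.3 and (P), for every sequence of windows as above, $V_p\rightharpoonup0$ and the weak cluster points of $(U_p)$ are zeros of $A$.

Thus $x_{m_p}-x_{n_p}\rightharpoonup0$ whenever $n_p\to+\infty$ and $1\le s_{m_p}-s_{n_p}\le T$. Comparing both indices with a later one, we see that the lower bound 1 can be replaced by 0.

Suppose now that $x_{n_p}\rightharpoonup\bar x$, and choose windows starting at $n_p$ with $T=2$. Since $U_p$ is a convex combination of $x_{n_p},\dots,x_{m_p}$, we get $U_p\rightharpoonup\bar x$. Hence $\bar x\in\operatorname{zer}A$. The distance from $x_k$ to each zero is nonincreasing, and Opial's lemma concludes the proof. □

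## 3 Case of unbalanced steps

If $\sum\mu_k<+\infty$, assertion (i) of Theorem 1.1 already fails for a small positive multiple of the identity. The next result therefore completes the proof of Theorem 1.1.

**Theorem 3.1** *Let $(\mu_k)$ be bounded, with finitely many cluster points and $\sum\mu_k=+\infty$. Assume that it is not balanced. Then there exist a separable Hilbert space, a strict maximally monotone operator $A$ with $0\in A0$, and a sequence generated by* (RA) *that does not converge weakly.*

### 3.1 The discrepancy between windows

Let $F\subset[0,1/4]$ be the set of cluster points. Put $Q(X)=\prod_{m\in F}(X-m^2)^2$ and $r=\deg Q$. For a finite signed measure $\sigma$ on $[0,1/4]$, set

$$N_j(\sigma)=\int m^{2j}d\sigma(m),\qquad\|\sigma\|_r=\max_{0\le j\le r}|N_j(\sigma)|,\qquad\Phi_\sigma(\omega)=\sum_{j\ge0}\frac{(-1)^jN_j(\sigma)}{2j+1}\,\omega^{2j+1}.$$

If $\sigma$ has constant sign, then $\|\Phi_\sigma'''\|_\infty\le\|\sigma\|_r=|N_0(\sigma)|$. We call $\sigma$ *admissible* if it has constant sign outside $F$.

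Let $\mu(t)=\mu_k$ on $[s_k,s_{k+1}[$, and let $\sigma(s,s')=\int_s^{s'}\delta_{\mu(t)}\,dt$. Then $\Theta_k=\Phi_{\sigma(0,s_k)}$.

**Lemma 3.2** (i) *There is a constant $C_F$ such that, for admissible $\sigma$, both $\|\Phi_\sigma'''\|_\infty$ and the supremum of $|\Phi_\sigma|$ on the complex disc $|\omega|<2$ are at most $C_F\|\sigma\|_r$.*

(ii) *If $N_j(\sigma(0,s))=\kappa_js+O(1)$ for each $j\le r$, then $(\mu_k)$ is balanced.*

*Proof* Write $X^j=Q(X)Q_j(X)+\tilde Q_j(X)$ with $\deg\tilde Q_j<r$. Hermite's interpolation formula on the circle $|X|=1/8$ shows that $\sup_{[0,1/16]}|Q_j|$ and the coefficients of $\tilde Q_j$ are $O(8^{-j})$.

(i) For admissible $\sigma$ we have $\int Q(m^2)\,d|\sigma|=|\int Q(m^2)\,d\sigma|\le C\|\sigma\|_r$. Hence $|N_j(\sigma)|\le C8^{-j}\|\sigma\|_r$, which gives the claim.

(ii) The hypothesis gives $\int_0^sQ(\mu(t)^2)\,dt=\kappa s+O(1)$. Since $Q(\mu_k^2)\to0$, we have $\kappa=0$, so this integral of a nonnegative function is bounded. The division formula then gives $N_j(\sigma(0,s))=\kappa_js+O(8^{-j})$ for every $j$, uniformly in $s$. □

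**Lemma 3.3** *If $(\mu_k)$ is not balanced, there are times $T_p\to+\infty$ and measures $\nu(s)$, $s\in\mathbb R$, supported by $F$, with the following properties. Write $\sigma_p(s)=\sigma(T_p,T_p+s)$ and $d_p(s)=\|\sigma_p(s)-\nu(s)\|_r$.*

(i) *For $s\ge s'$, the measure $\nu(s)-\nu(s')$ is nonnegative, with mass $s-s'$.*

(ii) *Locally uniformly in $s$, $d_p(s)\to0$ and $\Phi_{\sigma_p(s)}\to\Phi_{\nu(s)}$ in $C^2$.*

(iii) *Each $d_p$ is $\frac1{16}$-Lipschitz, and $\sup_{s\ge0}d_p(s)\to+\infty$.*

*Proof* Put $D(T)=\sup_{s\ge0}\|\sigma(T,T+s)-\sigma(0,s)\|_r$, so that $D(T)\le2T$. Suppose that $D$ is bounded, and let $N(s)=N_j(\sigma(0,s))$ with $j\le r$. Then $\lim_n2^{-n}N(2^ns)$ exists and stays within $\sup D$ of $N(s)$. It is additive and nonnegative, hence linear. This contradicts Lemma 3.2 (ii).

Choose $T_p$ with $D(T_p)\to+\infty$. By Ascoli's theorem and a diagonal argument, we may assume that all moments of $\sigma_p(s)$ converge, locally uniformly in $s$. The limit measures $\nu(s)$ are supported by $F$ and satisfy (i) and (ii). The Lipschitz bound follows from $0\le\mu(t)^{2j}\le1/16$ for $j\ge1$.

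Let $D_\nu=\sup_{s\ge0}\|\nu(s)-\sigma(0,s)\|_r$. If $D_\nu$ is finite, then $\sup_{s\ge0}d_p\ge D(T_p)-D_\nu$. If it is infinite, so is $\sup_{s\ge0}d_p$. □

Fix $M\ge\max(3,4C_F)$, larger than the $C^2$ norm of every function

$$\frac{(1+a\omega^2+\mathrm ib\omega)\,e^{\mathrm iE(\omega)}}{(1+\mathrm ic\omega)(1-\mathrm id\omega)},\qquad a,b,c,d\in[-1,1],\quad E\text{ real and odd},\quad\|E\|_{C^2}\le1.\tag{9}$$

An *amplitude* is a function $g\in\mathcal S$ with $g(0)=1$ and $\|g\|_{C^2}\le M$. The next lemma expresses dispersion.

**Lemma 3.4** *For each $\lambda\ge\lambda(M)$ there is $\Lambda\ge2\lambda$ such that*

$$32\,|I_\lambda(g,\Phi_\sigma)|\le I_\Lambda(\tilde g,\Phi_\sigma)$$

*for all amplitudes $g,\tilde g$ and all admissible $\sigma$ with $\Lambda/2\le\|\sigma\|_r\le|N_0(\sigma)|+3\Lambda$.*

*Proof* Let $\tau=N_0(\sigma)$. By Lemmas 2.2 and 3.2, the right side is at least $c_1w(\tau/\Lambda)$. If $|\tau|\ge\Lambda$, Lemma 2.2 also applies at scale $\lambda$ and gives $|I_\lambda|\le c_2\lambda^2/\tau^2$. This suffices for large $\Lambda$.

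For $|\tau|\le\Lambda$, it is enough to show that $I_\lambda(g,\Phi_\sigma)\to0$, uniformly in $g$, along any sequence of admissible measures with $\|\sigma\|_r\to+\infty$. By Lemma 3.2 and Montel's theorem, we may assume that $\Phi_\sigma/\|\sigma\|_r$ converges locally uniformly on $|\omega|<2$. The limit is odd. It is nonzero, because one of its Taylor coefficients of order at most $2r+1$ has modulus at least $1/(2r+1)$.

The derivative of the limit thus has finitely many zeros in $[-1,1]$. Outside an arbitrarily small neighbourhood of them, one integration by parts shows that the integral tends to zero. □

### 3.2 Construction of the orbit

Set $\lambda_1=\lambda(M)$, and obtain $\lambda_{n+1}$ from $\lambda_n$ by Lemma 3.4. Inductively in $p$, we choose a number $R_p\ge\lambda_p+2$, subject to condition (13) below, which involves only earlier choices. We then pass to a subsequence of $(T_p)$ so that

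$$d_p(s)\le1\quad\text{and}\quad\|\Phi_{\sigma_p(s)}-\Phi_{\nu(s)}\|_{C^2}\le1\qquad\text{for }|s|\le R_p,\tag{10}$$

and so that $\sup_{s\ge0}d_p>2\lambda_{p+1}$ and $T_p-R_p>T_{p-1}+L_{p-1}$. Here $T_0=L_0=0$, and $L_p$ is defined as follows.

For $n\le p+1$, let $J_n^p$ be the interval of length $\lambda_n$ starting at the first $s\ge0$ with $d_p(s)=2\lambda_n$. By the Lipschitz bound, these intervals are disjoint and lie in increasing order to the right of $R_p$. Moreover,

$$\lambda_n\le d_p(s)\le3\lambda_n\qquad\text{if }\operatorname{dist}(s,J_n^p)\le1.\tag{11}$$

Let $L_p$ be the right endpoint of $J_{p+1}^p$. We say that $k$ belongs to *episode* $p$ if $s_k-T_p\in[-\lambda_p-1,L_p]$. The episodes are disjoint.

Let $\chi_n$ be the ramp that equals 0 up to $-\lambda_n$, equals 1 from $\lambda_n$ on, and is affine in between. Note that $\chi_n\le4\chi_{n+1}$. For $n\le p$, let $\chi_n^p$ be the continuous function that agrees with $\chi_n$ up to the start of $J_n^p$, rises affinely from 1 to 2 on $J_n^p$, falls affinely from 2 to 0 on $J_{n+1}^p$, and is constant on the remaining intervals. Thus scale $n$ is switched off exactly while scale $n+1$ is reinforced. Put $\chi_n^p=0$ for $n>p$, and

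$$\xi_k^{n,p}=\chi_n^p(s_k-T_p)\,\exp\big(-\mathrm i\Phi_{\sigma_p(s_k-T_p)}\big)\in\mathcal S.$$

The exponential is $P_k$ times a unimodular function depending only on $p$. With the kernel $K_\lambda$ and the constant $C_0$ of Lemma A.1, define

$$G^0(k,l)=\sum_{n\ge1}4^{-n}\Big[C_0K_{\lambda_n}(k,l)+\sum_{p\ne q}\langle\xi_k^{n,p},\xi_l^{n,q}\rangle_{\lambda_n}\Big].$$

This kernel is bounded and positive semidefinite. Indeed, the bracket is the Gram kernel of $\sum_p\xi_k^{n,p}$ plus the kernel of Lemma A.1 for $\chi(s)=(\chi_n^p(s-T_p))_p$.

The quantity $B(k,l)$ is a linear function of the Gram kernel. Let $B^0$ be the one associated with $G^0$, and put $\ell_k=\min_p|s_k-T_p|$.

**Lemma 3.5** *The function $B^0$ is bounded and vanishes on the diagonal. Moreover:*

(i) *there are $\eta_k>0$ with $\sum\mu_k\eta_k<+\infty$ such that $B^0(k,l)\le\eta_k$ for $k<l$;*

(ii) *for fixed $k$, both $G^0(k,l)$ and $B^0(k,l)$ tend to zero as $\ell_l\to+\infty$;*

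(iii) *for each $T\ge1$ there is $c_T>0$ such that $G^0(k,l)\ge c_T$ and $B^0(k,l)\le-c_T$ whenever $k,l$ are large, lie in different episodes, and satisfy $\ell_k,\ell_l\le T$.*

*Proof* By (3), the kernels $K_\lambda$ contribute nothing to $B^0$. So $B^0(k,l)=0$ unless $k$ and $l$ belong to different episodes, say $p<q$. Put

$$s=s_k-T_p,\qquad s'=s_l-T_q,\qquad\tau=s-s'.$$

Let $\bar c_n$ and $\dot c_n$ be the half-sum and the difference quotient of the values of $\chi_n^p$ at $s$ and $s+2\mu_k$. Define $\bar c_n'$ and $\dot c_n'$ likewise from $\chi_n^q$, $s'$ and $\mu_l$. Up to the unimodular factor, the pair $(u_k,v_k)$ associated with $\xi^{n,p}$ is

$$\big((\bar c_n-\mathrm i\mu_k^2\dot c_n\omega)f_k,\ (\mathrm i\bar c_n\omega-\dot c_n)f_k\big).$$

In the integral giving its contribution to $-B^0(k,l)$, the factor multiplying $f_k\bar f_l$ is therefore

$$\dot c_n\big[\bar c_n'(1+\mu_k^2\omega^2)+\mathrm i\mu_l^2\dot c_n'\omega\big]+\dot c_n'\big[\bar c_n(1+\mu_l^2\omega^2)-\mathrm i\mu_k^2\dot c_n\omega\big].$$

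Since $\mu_k|\dot c_n|\le\bar c_n$ and $\mu_l|\dot c_n'|\le\bar c_n'$, we get

$$-B^0(k,l)=\sum_{n\le p}4^{-n}\big(\dot c_n\bar c_n'\,I_n+\dot c_n'\bar c_n\,I_n'\big).\tag{12}$$

Here $I_n$ and $I_n'$ have the form $I_{\lambda_n}(g,\Phi)$, with $\Phi=\Phi_{\sigma_p(s)-\sigma_q(s')}$ and $g$ as in (9) with $E=0$. In particular, $B^0$ is bounded. The cross terms of $G^0$ are $\chi_n^p(s)\chi_n^q(s')I_{\lambda_n}(1,\Phi)$.

*Distant positions.* If $|s'|\ge2L_p$, then $\|\Phi'''\|_\infty\le|s|+|s'|\le3|\tau|$. By Lemma 2.2, $|B^0(k,l)|$ and the total cross term of $G^0(k,l)$ are at most $C_1\lambda_p^2/s'^2$ in absolute value, with $C_1$ absolute. Since also $K_{\lambda_n}(k,l)\to0$ as $l\to+\infty$, this proves (ii). The condition we impose on $R_q$ is

$$R_q-1\ge2L_p\quad\text{and}\quad\frac{C_1\lambda_p^2}{(R_q-1)^2}\le\frac{2^{-p}}{L_p}\qquad\text{for all }p<q.\tag{13}$$

It gives $B^0(k,l)\le2^{-p}/L_p$ when $s'>R_q-1$.

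*Positions $s'\le R_q-1$.* On step $l$ we now have $\chi_n^q=\chi_n$. By (10), after modifying the amplitudes within the class (9), we may replace $\Phi$ by $\Phi_\sigma$, where $\sigma=\sigma_p(s)-\nu(s')$ is admissible. By Lemma 3.3 (i) and $N_0(\sigma)=\tau$,

$$\tfrac12d_p(s)\le\|\sigma\|_r\le|\tau|+d_p(s).\tag{14}$$

We have $\dot c_n'\ge0$. If $\dot c_n'>0$, then $|s'|\le\lambda_n+1\le R_p$, so that $\|\sigma\|_r\le|\tau|+d_p(s')\le|\tau|+1$ and $I_n'>0$. The second terms in (12) are thus nonnegative.

Let $\beta_n^0$ and $\beta_n$ be the fractions of $[s,s+2\mu_k]$ lying in $[-\lambda_n,\lambda_n]$ and in $J_n^p$ respectively. Then

$$\dot c_n=\frac{\beta_n^0}{2\lambda_n}+\frac{\beta_n}{\lambda_n}-\frac{2\beta_{n+1}}{\lambda_{n+1}}.$$

If $\beta_n^0>0$ or $\beta_n>0$, then $d_p(s)\le3\lambda_n$, and Lemma 2.2 gives $I_n\ge c_1w(\tau/\lambda_n)>0$.

If $\beta_{n+1}>0$ and $n<p$, then (11), (14) and Lemma 3.4 give $32|I_n|\le I_{n+1}$. Since $\bar c_n'\le4\bar c_{n+1}'$, it follows that

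$$4^{-n}\,\frac{2\beta_{n+1}}{\lambda_{n+1}}\,\bar c_n'|I_n|\le4^{-n-1}\,\frac{\beta_{n+1}}{\lambda_{n+1}}\,\bar c_{n+1}'I_{n+1}.$$

So the term produced by switching off scale $n<p$ is absorbed by scale $n+1$. Only the last scale remains, and

$$B^0(k,l)\le2M4^{-p}\beta_{p+1}/\lambda_{p+1}.$$

Set $\eta_k=2^{-k}$ outside the episodes, and $\eta_k=2^{-p}/L_p+2M4^{-p}\beta_{p+1}/\lambda_{p+1}$ in episode $p$. Over this episode, $\sum2\mu_k\le2L_p$ and $\sum2\mu_k\beta_{p+1}=\lambda_{p+1}$. This proves (i).

For (iii), we have $|s|,|s'|\le T$ and $p$ large. Then $d_p(s)\le1$, all $\beta_n$ vanish, and all terms of (12) and of $G^0(k,l)$ are nonnegative. A fixed scale $n$ with $\lambda_n\ge2T+2$ gives the required lower bounds. □

We now add a term that restores monotonicity. By (17) in the appendix, $K_{\mu_j}(k,l)=0$ for $k\le j<l$. Consider the positive semidefinite kernel $\mathbf 1_{k\le j}\mathbf 1_{l\le j}K_{\mu_j}(k,l)$. It agrees with $K_{\mu_j}$ when one index is at most $j$, and it vanishes when one index exceeds $j$. Its function $B$ is therefore zero except at $(j,j)$, where the corresponding $e_j$ equals $1/(4\mu_j)$.

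Let $(x_k)$ be a sequence with Gram kernel

$$\langle x_k,x_l\rangle=G^0(k,l)+\sum_{j\ge\max(k,l)}8\mu_j\eta_jK_{\mu_j}(k,l),$$

and let $\mathcal H$ be its closed linear span. The sequence is bounded, $e_k=2\eta_k$, and $B=B^0$ off the diagonal. The added sum tends to zero as $\max(k,l)\to+\infty$.

By Lemma 3.5 (ii), $x_l\rightharpoonup0$ as $\ell_l\to+\infty$, and $(\ell_l)$ is unbounded. By (iii), the whole sequence does not converge weakly to zero. Hence $(x_k)$ has no weak limit.

Put $u_0=v_0=0$ and $e_0=0$. We record three properties.

(a) $\Gamma(k,l)\ge\eta_k>0$ for $k\ge1$, $l\ge0$ and $l\ne k$.

(b) For each $T\ge1$, $\liminf_k\liminf_l\Gamma(k,l)>0$, where both indices range over $E_T=\{k\ge1:\ell_k\le T\}$.

(c) The space $Y=\operatorname{span}\{u_j\}$ is dense. For $y\in Y$, the sequences $\langle u_l,y\rangle$ and $\langle v_l,y\rangle$ are bounded and tend to zero as $\ell_l\to+\infty$.

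Properties (a) and (b) follow directly from Lemma 3.5. For (c), if $y\perp Y$, then $|\langle y,x_j\rangle|$ is constant in $j$, hence zero, so $y=0$. The rest follows from $\langle v_l,u_j\rangle=B(j,l)-\langle u_l,v_j\rangle$.

### 3.3 Construction of the operator

It remains to find a *strict* maximally monotone operator whose graph contains all $(u_k,v_k)$, $k\ge0$.

*Step 1.* Let $\mathcal C$ be the closed convex hull of the points $\zeta_k=(u_k,v_k,e_k)$, $k\ge0$. For $\zeta=(u,v,e)$ and $\zeta'=(u',v',e')$, put

$$\Gamma(\zeta,\zeta')=e+e'-\langle u,v'\rangle-\langle u',v\rangle.$$

This function is continuous and affine in each variable, hence nonnegative on $\mathcal C\times\mathcal C$. In particular, $e\ge\langle u,v\rangle$ on $\mathcal C$. We claim that equality forces $(u,v)=(u_k,v_k)$ for some $k\ge0$.

Assume equality. Write $\zeta$ as a limit of finite convex combinations $\sum_k\pi_k^n\zeta_k$, with $\pi_k^n\to\pi_k$ for each $k$. Then

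$$\sum_{k,l}\pi_k^n\pi_l^{n'}\Gamma(k,l)\to0\qquad\text{as }n,n'\to+\infty.\tag{15}$$

By (a), $\pi_k\in\{0,1\}$ for $k\ge1$. If $\pi_k=1$ for some $k\ge1$, the boundedness in (c) gives $(u,v)=(u_k,v_k)$. Otherwise, let $n'$ and then $n$ tend to infinity in (15). By (b), $\sum_{k\in E_T}\pi_k^n\to0$ for every $T$, and (c) gives $u=v=0$. This proves the claim.

*Step 2.* Put $a_k=u_k+v_k$ and $b_k=u_k-v_k$. Let $\mathcal T$ be the set of nonexpansive maps $S:\mathcal H\to\mathcal H$ with $Sa_k=b_k$ for all $k\ge0$. By (a), $\|b_k-b_l\|<\|a_k-a_l\|$ for $k\ne l$. So $\mathcal T$ is nonempty, by the Kirszbraun–Valentine theorem.

We show that for every pair $x\ne x'$, some $S\in\mathcal T$ satisfies $\|Sx-Sx'\|<\|x-x'\|$. We may assume that $x$ is not one of the $a_k$. The function

$$4(e-\langle u,v\rangle)+\|x-u-v\|^2=4e+\|u-v\|^2-2\langle x,u+v\rangle+\|x\|^2$$

is convex and continuous. It is coercive on $\mathcal C$, where $u$ is bounded and $e\ge0$. So it attains its minimum $\delta$ on $\mathcal C$ at some $(u^*,v^*,e^*)$, and $\delta>0$ by Step 1. With $y=u^*-v^*$, the optimality condition tested at $\zeta_k$ gives

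$$\|y-b_k\|^2\le\|x-a_k\|^2-\delta\qquad\text{for all }k\ge0.$$

Choose $S\in\mathcal T$ with $Sx=y$. If $y=Sx'$, we are done. Otherwise choose $h\in Y$ with $\langle h,y-Sx'\rangle<0$. By (c), $\langle h,b_k\rangle$ is bounded. For small $t>0$, the point $y+th$ therefore still satisfies $\|y+th-b_k\|\le\|x-a_k\|$ for all $k$, and it is strictly closer than $y$ to $Sx'$. Extending again from $\{a_k\}\cup\{x,x'\}$ gives the required map.

*Step 3.* For each $S\in\mathcal T$, the set of pairs that $S$ contracts strictly is open. Since $\mathcal H$ is separable, countably many maps $S_1,S_2,\dots$ suffice to cover all pairs $x\ne x'$. Then $S=\sum_j2^{-j}S_j$ belongs to $\mathcal T$ and contracts every such pair strictly. By Minty's theorem,

$$\operatorname{gph}A=\Big\{\Big(\frac{x+Sx}2,\frac{x-Sx}2\Big):x\in\mathcal H\Big\}$$

defines a maximally monotone operator. It is strict, and its graph contains every $(u_k,v_k)$, including $(0,0)$. Thus $(x_k)$ is generated by (RA), and Theorem 3.1 is proved. □

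## 4 Application to particular classes of parameters

### 4.1 Some criteria for balance

**Proposition 4.1** (i) *If $\mu_k\to0$, then $(\mu_k)$ is balanced if and only if $\sum\mu_k=+\infty$ and $\sum\mu_k^3<+\infty$.*

(ii) *If $\mu_k\to\mu\in\,]0,+\infty[$, it is balanced if and only if $\sum(\mu_k-\mu)^2<+\infty$ and the partial sums of $\sum(\mu_k-\mu)$ are bounded.*

(iii) *If $(\mu_k)$ takes finitely many values, it is balanced if and only if for each value $m$ there is $\pi_m$ such that $\#\{k\le n:\mu_k=m\}=\pi_mn+O(1)$.*

*Proof* If a balanced sequence tends to $\mu\ge0$, dividing (B) by $\sum_{k\le n}\mu_k$ shows that $\kappa_j=\mu^{2j}$. This gives necessity in (i), and sufficiency is immediate.

In (ii), combining (B) for $j=1$ and $j=2$ gives $\sum\mu_k(\mu_k^2-\mu^2)^2<+\infty$. The second condition, and the converse, follow from

$$\mu_k(\mu_k^{2j}-\mu^{2j})=2j\mu^{2j}(\mu_k-\mu)+O\big(C^j(\mu_k-\mu)^2\big).$$

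In (iii), sufficiency is clear. Conversely, Lagrange interpolation in the variable $m^2$ shows that each counting function is a multiple of $\sum_{k\le n}\mu_k$ up to a bounded error. The same then holds for their sum $n$, which gives the claim. □

### 4.2 Application to (RIPA)

In this subsection we assume $(K_0)$–$(K_1)$, and (RIPA) may be started at any index $k_0$. Put

$$z_k=x_k+(t_k-1)(x_k-x_{k-1}),\qquad S_k=\begin{cases}R_{\mu_kA}&\text{if }\rho_k>1,\\ I&\text{if }\rho_k\le1.\end{cases}$$

**Lemma 4.2** *Let $0\in A0$ and $Z_k=\max(\|x_{k_0-1}\|,\|z_{k_0}\|,\dots,\|z_k\|)$. Then $z_k-x_k\to0$ and $z_k-y_k\to0$. Moreover, from an index on that depends only on the parameters,*

$$\|z_{k+1}-S_kz_k\|\le5\varepsilon_kZ_k.\tag{16}$$

*Proof* Write $\delta_k=x_k-x_{k-1}$ and $r_k=y_k-J_{\mu_kA}y_k$. From $t_k=1+\alpha_kt_{k+1}$ we get

$$z_{k+1}=z_k-\rho_kt_{k+1}r_k,\qquad x_k=x_{k-1}+\frac{z_k-x_{k-1}}{t_k},\qquad y_k=x_k+\frac{z_k-x_k}{t_{k+1}}.$$

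Hence $x_k$, $y_k$ and $r_k$ have norm at most $Z_k$. For large $k$, $(K_1)$ gives $t_k-1\le\theta_{k-1}$ and $(t_k-1)\theta_k\le t_k\theta_{k-1}$. The first inequality implies $\rho_kt_{k+1}\le2$.

If $\rho_k\le1$, then $\rho_kt_{k+1}\le\varepsilon_k$, and (16) follows. If $\rho_k>1$, both $t_{k+1}-1$ and $2-\rho_kt_{k+1}$ are at most $2-\rho_k\le\varepsilon_k$. Since $I-J_{\mu_kA}$ is nonexpansive, the left side of (16) is at most $\varepsilon_k\|r_k\|+2\|z_k-y_k\|\le5\varepsilon_kZ_k$.

Next put $\mathcal E_k=t_k\theta_{k-1}\|\delta_k\|^2$. We have

$$\rho_k^2\|r_k\|^2=\|\delta_{k+1}-\alpha_k\delta_k\|^2\ge(1-\alpha_k)\big(\|\delta_{k+1}\|^2-\alpha_k\|\delta_k\|^2\big).$$

Multiplying by $t_{k+1}(2-\rho_k)/\rho_k$ gives $\mathcal E_{k+1}\le\mathcal E_k+\varepsilon_k\|r_k\|^2$. By (1), $(\mathcal E_k)$ converges and $\sum\mathcal E_k/t_k<+\infty$.

For every $m$, $(K_0)$ implies $\prod_{k=m}^n(1-1/t_k)=\alpha_m\cdots\alpha_nt_{n+1}/t_m\to0$. Hence $\sum1/t_k=+\infty$, and $\mathcal E_k\to0$. Finally, $\|z_k-y_k\|^2\le\|z_k-x_k\|^2\le\mathcal E_k$. □

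**Theorem 4.3** *Assume $(K_0)$–$(K_1)$, and let $(\mu_k)$ be bounded. Let $(\mu_k^*)$ be the subsequence of steps at the indices where $\rho_k>1$.*

(i) *Suppose that $\sum\varepsilon_k<+\infty$ and that $(\mu_k^*)$ has finitely many cluster points. Then* (RIPA) *converges weakly to the zero of every strict maximally monotone operator having one, for every starting index and all initial data, if and only if $(\mu_k^*)$ is infinite and balanced.*

(ii) *Suppose that $\sum\varepsilon_k=+\infty$ and $\inf\mu_k>0$. Then* (RIPA) *converges weakly to a zero, for every maximally monotone operator having one.*

*Proof* Translate so that $0\in A0$. By Lemma 4.2, $(Z_k)$ is bounded.

(i) Assume that $(\mu_k^*)$ is balanced, so that its tails are balanced too. For large $m$, the orbit of $z_m$ under $S_m,S_{m+1},\dots$ stays within $C\sum_{k\ge m}\varepsilon_k$ of $(z_k)_{k\ge m}$, by (16). By Theorem 2.4, this orbit converges weakly to 0. Letting $m\to+\infty$ gives $z_k\rightharpoonup0$, hence $x_k\rightharpoonup0$.

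Conversely, suppose that $(\mu_k^*)$ is finite or unbalanced. There are then a strict operator with $0\in A0$ and an orbit $X_{k+1}=S_kX_k$ that does not converge weakly to 0. This is trivial in the finite case, and follows from Theorem 1.1 otherwise.

Start (RIPA) at a large index with $x_{k_0-1}=x_{k_0}=X_{k_0}$. By (16), $Z_{k+1}\le(1+5\varepsilon_k)Z_k$. Hence $\sup_k\|z_k-X_k\|\le C\sum_{k\ge k_0}\varepsilon_k$, with $C$ independent of $k_0$. For large $k_0$, neither $(z_k)$ nor $(x_k)$ converges weakly to 0.

(ii) We use the residual $\operatorname{res}$ of Lemma A.2. Fix $\delta>0$. For large $k$, the inequality $\operatorname{res}(z_k)>\delta$ implies $\|r_k\|\ge c\delta$. By (1), the $\varepsilon_k$ are summable over these indices, so there are infinitely many other indices.

If $k$ is large and $\operatorname{res}(z_k)>\delta$, let $m<k$ be the last index with $\operatorname{res}(z_m)\le\delta$. Since $\|z_{m+1}-z_m\|\le2\|r_m\|$, we have $\operatorname{res}(z_{m+1})\le C\delta+o(1)$. Lemma A.2 and (16) then give

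$$\operatorname{res}(z_k)\le C\operatorname{res}(z_{m+1})+C\sum_{m<j<k}\varepsilon_j\le C\delta+o(1).$$

Thus $\operatorname{res}(x_k)\to0$. Every weak cluster point of $(x_k)$ is a zero, and Opial's lemma applies. □

### 4.3 Some particular cases

The table records when weak convergence to the zero holds for all strict operators having one. It applies to (RA). It also applies to (RIPA), in the sense of Theorem 4.3 (i), with for instance $\rho_k=2-k^{-2}$ and $\alpha_k=k^{-2}/4$. Throughout, $a>0$.

| Steps $\mu_k$ | Convergence for all strict operators |
|---|---|
| $k^{-a}$ | if and only if $1/3<a\le1$ |
| $1+k^{-a}$ | if and only if $a>1$ |
| $2+(-1)^kk^{-a}$ | if and only if $a>1/2$ |
| periodic; Sturmian or Thue–Morse in two values | yes |
| independent fair choices between two values | no, for almost every realization |

In the last line, the operator for which convergence fails depends on the realization.

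## 5 Conclusion, perspective

At the limit of over-relaxation, weak convergence is governed by the balance of the steps. Steps that jump between two values forever can be safe, while the monotone and slowly varying steps $1+1/k$ are not. The obstruction is infinite-dimensional.

Three cases are not settled here:

- bounded steps with infinitely many cluster points, for which we prove only that balance is sufficient;
- unbounded steps;
- (RIPA) when $\sum\varepsilon_k=+\infty$ and $\liminf\mu_k=0$.

It would also be interesting to know whether the operator of Theorem 3.1 can be chosen Lipschitz continuous.

## Appendix A. Some auxiliary results

For $\lambda>0$, let $K_\lambda$ be the Gram kernel of the functions $P_k$ for the Cauchy measure below. Poisson's formula for the half-plane gives, for $k\le l$,

$$K_\lambda(k,l):=\int_{\mathbb R}P_l\bar P_k\,\frac{\lambda\,d\omega}{\pi(1+\lambda^2\omega^2)}=\prod_{k\le j<l}\frac{\lambda-\mu_j}{\lambda+\mu_j}.\tag{17}$$

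**Lemma A.1** *Assume $\mu_k\le1/4$. There is an absolute constant $C_0$ with the following property. If $\lambda\ge1$ and $\chi:\mathbb R\to\ell^2$ is $\frac1\lambda$-Lipschitz with $\|\chi\|\le2$, then the kernel*

$$C_0K_\lambda(k,l)-\langle\chi(s_k),\chi(s_l)\rangle\,\langle P_k,P_l\rangle_\lambda$$

*is positive semidefinite.*

*Proof* Since $(1-|\omega|)_+^2\le(1+\omega^2)^{-1}$, the kernel $\pi K_\lambda(k,l)-\langle P_k,P_l\rangle_\lambda$ is positive semidefinite. By Schur's product theorem, it suffices to prove the claim with $K=K_\lambda$ in place of $\langle P_k,P_l\rangle_\lambda$.

Extend the indices to $\mathbb Z$ by setting $\mu_j=1/4$ for $j\le0$. Put $\gamma_j=1-K(j-1,j)^2$. Then

$$\frac{s_j-s_{j-1}}\lambda\le\gamma_j\le\frac{2(s_j-s_{j-1})}\lambda,\qquad0<K(j,k)\le e^{-|s_j-s_k|/\lambda}.$$

Hence $\sum_k\gamma_kK(j,k)$ is bounded by an absolute constant. By telescoping, $K(k,l)=\sum_{j\le\min(k,l)}\gamma_jK(j,k)K(j,l)$. For finitely supported real $(b_k)$, we thus have

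$$\sum_{k,l}b_kb_lK(k,l)=\sum_j\gamma_j\beta_j^2,\qquad\beta_j=\sum_{k\ge j}K(j,k)b_k.$$

The same formula holds with $b_k\chi(s_k)$ in place of $b_k$, and with the corresponding vectors $\tilde\beta_j$. Summation by parts gives

$$\tilde\beta_j=\beta_j\chi(s_j)+\sum_{k>j}K(j,k)\beta_k\big(\chi(s_k)-\chi(s_{k-1})\big).$$

So $\|\tilde\beta_j\|\le2|\beta_j|+\sum_k\gamma_kK(j,k)|\beta_k|$. Schur's test yields $\sum\gamma_j\|\tilde\beta_j\|^2\le C\sum\gamma_j\beta_j^2$, which is the claim. □

The last lemma averages points of the graph, as in the transportation formula of [7].

**Lemma A.2** *Let $0<a\le\mu_k\le b$ and $\operatorname{res}(x)=\|x-J_{bA}x\|$. With constants depending only on $a$ and $b$, the quantity $\operatorname{res}(x)$ is comparable to $\|x-J_{\mu A}x\|$ for $\mu\in[a,b]$, and $\operatorname{res}(x_k)\le C\operatorname{res}(x_1)$ along* (RA).

*Proof* If $x=u+\mu v$ with $v\in Au$, then $\|x-J_{\mu'A}x\|\le(|\mu-\mu'|+\mu')\|v\|$. This gives the first claim.

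Let $\lambda=2b$, and let $(x_k')$ be generated by (RA) from $x_1'=u_1-\lambda v_1$. Then $\|x_k-x_k'\|\le3b\|v_1\|$. Put $\vartheta_k=2\mu_k/(\lambda+\mu_k)$. Starting from $(\bar u_1,\bar v_1,\bar e_1)=(u_1,v_1,e_1)$, define

$$(\bar u_{k+1},\bar v_{k+1},\bar e_{k+1})=(1-\vartheta_k)(\bar u_k,\bar v_k,\bar e_k)+\vartheta_k(u_k',v_k',e_k').$$

By monotonicity, $g_k:=\bar e_k-\langle\bar u_k,\bar v_k\rangle\ge0$. By induction, $x_k'=\bar u_k-\lambda\bar v_k$, whence $u_k'-\bar u_k=-\frac12(\lambda+\mu_k)(\bar v_k+\bar v_{k+1})$. Substituting this in

$$g_{k+1}=(1-\vartheta_k)\big(g_k+\langle u_k'-\bar u_k,\bar v_{k+1}-\bar v_k\rangle\big),$$

we obtain

$$\|\bar v_{k+1}\|^2+\frac{2g_{k+1}}{\lambda-\mu_k}=\|\bar v_k\|^2+\frac{2g_k}{\lambda+\mu_k}.$$

Thus $\|\bar v_k\|^2+2g_k/\lambda$ is nonincreasing, and $\|\bar v_k\|\le\|v_1\|$. It follows that $\mu_k\|v_k'\|\le3b\|v_1\|$, and then $\mu_k\|v_k\|\le6b\|v_1\|$. □
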